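\documentclass[letterpaper,10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{example}[thm]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ctfspan}{\mathrm{ctfspan}}

\begin{document}

\title{Granger-faithfulness and reachability:\\ a short proof of the zero-measure theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several algorithms for reconstructing a network of dynamic systems discard an edge when a component of a Wiener filter vanishes. They rely on Granger-faithfulness, the assumption that no component vanishes by accident. Dimovska and Materassi showed that the parameters violating this assumption form a set of Lebesgue measure zero. This article gives a short and self-contained proof. For a network with $n$ nodes, each Wiener filter is determined by $2n$ static linear equations, whose sparsity pattern encodes the rules of $d$-connection. Formally giving the conditioned nodes a negative noise variance makes all the coefficients non-negative, so that one geometric series excludes every cancellation. No spectral factorization and no faithfulness result for static models is needed. The proof also identifies exactly which components vanish for almost all parameters.
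\end{abstract}

\section{Introduction}

In economics, biology and neuroscience, the graph of a network often has to be inferred from signals that can be recorded but not manipulated. Granger causality \cite{Gra69} and related methods based on Wiener filtering \cite{MatSal12,MatSal19} do so by checking whether one signal helps to estimate another. Such a check misses an edge if the influences along different routes cancel. The assumption that they do not cancel is called faithfulness.

For static linear Gaussian models, the unfaithful parameters have measure zero \cite{SGS93}. Analogous results hold for discrete and more general Bayesian networks \cite{Mee95,BFM24}, and for vector autoregressive moving-average processes when one conditions on finitely many samples \cite{Gon25}. Dimovska and Materassi \cite{DM20} considered networks with rational transfer functions, feedback loops and direct feedthroughs, where the estimate uses the entire past. They introduced Granger-faithfulness, and their main result \cite[Theorem~IV.2]{DM20} is that it fails only on a zero-measure set. Their proof expresses the Wiener filter through a spectral factorization. It then builds, in three separate cases, a network that exhibits a prescribed $d$-connection. The construction quotes a reduction to polytrees from \cite{GeiPea93} and a result on Gaussian distributions over polytrees from \cite{Mee95}.

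This article proves the theorem without any of these steps. We describe the estimation error by two vectors: its weights on the innovations and its covariances with the outputs. These satisfy a linear system $x=\delta+Mx$, and reachability in the graph of $M$ is $d$-connection. At one formal value of the parameters, $M$ is a small multiple of the adjacency matrix of that graph, so the non-zero entries of $x$ are the reachable ones. The static Gaussian theorem is obtained as a special case. Beyond linear algebra and orthogonal projections, we only use the fact that the zero set of a non-zero real polynomial has Lebesgue measure zero \cite{Oka73}.

Several ingredients are known. The use of innovations to study instantaneous links goes back at least to \cite{SwaGra97}. The description of $d$-connection by two marks per node is Shachter's Bayes-ball algorithm \cite{Sha98}. Expansions of Gaussian covariances over walks appear in \cite{MJW06,Zha24}, and a small multiple of the adjacency matrix gives faithful undirected models in \cite{LneMat07}. The final appeal to polynomials is that of \cite{SGS93,Mee95,DM20}. The closest algebraic treatments of the static problem use partial inversion of matrices \cite{MarWer09} or expansions of determinants over treks \cite{STD10}. What we add is the observation that the regression equations themselves carry the Bayes-ball graph, and that a negative variance removes their only minus sign.

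One point about the statement needs care. The definition of Granger-faithfulness in \cite{DM20} is printed as two equivalences, while the proof there treats the two implications from $d$-connection to a non-zero filter component. We prove these two implications and one of the converses. The other converse is false in general. We prove it for every class of networks in which it is true, and characterize those classes graphically.

Section~\ref{sec:background} introduces the model. Section~\ref{sec:converse} states the faithfulness conditions and gives the counterexample to the second converse. Section~\ref{sec:main} proves the theorem. The standard graph argument that it uses is written out in the Appendix.

\section{Background and Problem Statement}\label{sec:background}

All processes are real, zero-mean and jointly wide-sense stationary in discrete time. A transfer function is a real-rational function with no poles on the unit circle. As in \cite{MatSal19}, it is \emph{causal} if its two-sided impulse response vanishes at negative times. Equivalently, it has no poles in $|z|\geq 1$, infinity included.

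\begin{dfn}[Linear Dynamic Influence Model]\label{dfn:ldim}
A Linear Dynamic Influence Model (LDIM) with outputs $y=(y_1,\dots,y_n)^T$ is a system
\[
y=H(z)y+e,\qquad e=F(z)u,
\]
where $u$ is white with identity covariance, $F=\mathrm{diag}(F_1,\dots,F_n)$, and $H$, $(I-H)^{-1}$, $F$ and $F^{-1}$ are causal.
\end{dfn}

These conditions are among the standing assumptions of \cite{DM20}, where the $F_k$ are minimum phase and biproper with positive spectra. The other assumptions made there only restrict the set of parameters.

\begin{dfn}[Parameterized class of LDIMs]
A recursive graphical representation is a triple $G=(V,E_1,E_2)$, where $V=\{y_1,\dots,y_n\}$, the sets $E_1,E_2\subseteq V\times V$ are disjoint, and $G_0=(V,E_1)$ is acyclic. Pairs in $E_1$ are single-headed edges $y_i\to y_k$, and pairs in $E_2$ are double-headed edges $y_i\twoheadrightarrow y_k$. We set $H_{ki}=0$ if $(y_i,y_k)\notin E_1\cup E_2$. The remaining transfer functions have the form
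\begin{equation}\label{eq:param}
\begin{split}
H_{ki}(z)&=\frac{b_0+b_1z^{-1}+\dots+b_{n_1}z^{-n_1}}{1+a_1z^{-1}+\dots+a_{n_2}z^{-n_2}},\\
F_k(z)&=\frac{d_0+d_1z^{-1}+\dots+d_{n_3}z^{-n_3}}{1+c_1z^{-1}+\dots+c_{n_4}z^{-n_4}},
\end{split}
\end{equation}
with $b_0=0$ and $n_1\geq1$ on double-headed edges. Each function has its own coefficients and its own fixed orders. The vector $\theta$ lists all the free coefficients, and $\Theta$ is the set of those $\theta$ that satisfy Definition~\ref{dfn:ldim}.
\end{dfn}

The set $\Theta$ has positive measure, since it contains a neighborhood of the point at which every $d_0$ is $1$ and all other coefficients are $0$.

\section*{Problem Statement: Generic Faithfulness}

\textbf{Show that, for almost every $\theta\in\Theta$, each $d$-connection in $G$ gives a non-zero component of the corresponding Wiener filter.}

\smallskip
Throughout, $y_i\neq y_j$ and $S\subseteq V\setminus\{y_i,y_j\}$.

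\subsection{Connections in a graphical representation}

A \emph{walk} may traverse edges in either direction and may repeat them. A \emph{path} is a walk without repeated nodes. An interior visit to a node is a \emph{collider} if both adjacent edges of the walk point into that node. Every node counts as its own ancestor. Two nodes are \emph{$d$-connected} given $S$ if some path joins them on which every collider is an ancestor of a node of $S$ and every interior non-collider lies outside $S$.

\begin{dfn}[Feedthrough and delayed $d$-connection]\label{dfn:conn}
Given $S$, the node $y_j$ is
\begin{itemize}
\item \emph{feedthrough $d$-connected} with $y_i$ if the two are $d$-connected in $G_0$;
\item \emph{delay $d$-connected} with $y_i$ if, for some $(y_i,y_k)\in E_2$, it is $d$-connected with a new node $\frac1z y_i$ attached to $G_0$ by the single edge $\frac1z y_i\to y_k$.
\end{itemize}
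\end{dfn}

In \cite{DM20}, delay $d$-connection means that the two nodes become $d$-connected once $y_i\twoheadrightarrow y_k$ is made single-headed, and the proof there identifies the tail of the new edge with $\frac1z y_i$. Definition~\ref{dfn:conn} makes this identification explicit. If $y_i$ and $y_j$ are not already $d$-connected in $G_0$, drawing the tail as a separate node changes nothing (see the Appendix). If they are, the tail has to be kept separate. For instance, in $y_j\to y_i\twoheadrightarrow y_k$ we have $y_j=e_j$, and the past of $y_i$ never improves the prediction of $y_j$ from its own past.

\subsection{Wiener filters given the entire past}

We use the inner product $\langle p,q\rangle=\mathbf{E}[p(t)q(t)]$. The $\ctfspan$ of a set of processes consists of their linear combinations with causal transfer functions as coefficients. The spectral density of $y$ is positive definite, so each element of $\ctfspan(y)$ has a unique expression
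\begin{equation}\label{eq:unique}
\sum_{k}\alpha_k y_k+\sum_k Q_k(z)\tfrac1z y_k
\end{equation}
with $\alpha_k\in\R$ and $Q_k$ causal. The subspace $X_S=\ctfspan(S\cup\frac1z y)$ is given by $\alpha_k=0$ for all $y_k\notin S$.

\begin{dfn}[Feedthrough and delayed components]
The number $\alpha_{ji|S}$ is the coefficient $\alpha_i$ in the orthogonal projection of $y_j$ on $X_{S\cup\{y_i\}}$. The transfer function $Q_{ji|S}$ is the coefficient $Q_i$ in the orthogonal projection of $y_j$ on $X_S$.
\end{dfn}

In the notation of \cite{DM20}, these are $W_{y_j[y_i]|S\cup\frac1z y\cup y_i}(\infty)$ and $W_{y_j[\frac1z y_i]|S\cup\frac1z y}(z)$.

\section{Failure of the converse for delayed connections}\label{sec:converse}

The conditions in the definition of \cite{DM20} are that, for all $y_i$, $y_j$ and $S$,
\begin{align}
\text{feedthrough $d$-connection}&\iff\alpha_{ji|S}\neq0,\label{eq:F}\\
\text{delay $d$-connection}&\iff Q_{ji|S}\neq0.\label{eq:D}
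\end{align}
We call a LDIM \emph{Granger-faithful} to $G$ if both implications from left to right hold. This is the usual sense of faithfulness, and the one addressed by the proof in \cite{DM20}. The remaining implication in \eqref{eq:D} can fail almost everywhere.

\begin{example}
Let $n=2$, let $y_1\to y_2$ be the only edge, let $H_{21}=b_0+b_1z^{-1}$, and let $F$ be constant. Then $y_2-b_1\frac1z y_1=b_0e_1+e_2$ is orthogonal to $X_\emptyset$, so $Q_{21|\emptyset}=b_1$. There is no double-headed edge, and hence no delay $d$-connection. Thus \eqref{eq:D} fails whenever $b_1\neq0$.
\end{example}

The reason is that single-headed edges and colored noises also carry delays. The next definition accounts for them. We call a function in \eqref{eq:param} \emph{dynamic} if one of its two orders is positive.

\begin{dfn}[Lag $d$-connection]
The set $E_L$ of lagged pairs consists of
\begin{itemize}
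\item the pairs in $E_2$;
\item the pairs $(y_i,y_k)\in E_1$ with $H_{ki}$ or $F_k$ dynamic;
\item the pairs $(y_k,y_k)$ with $F_k$ dynamic.
\end{itemize}
Lag $d$-connection is defined in the same way as delay $d$-connection, with $E_L$ in place of $E_2$.
\end{dfn}

\section{Granger-faithfulness}\label{sec:main}

We fix $y_j$ and $S$. We first reduce the Wiener filter to a static linear system, then find the non-zero entries of its solution, and finally deduce the theorem.

\subsection{The regression equations}

The process $\eps=F(\infty)u$ is white, with uncorrelated entries of variances $\lambda_k=F_k(\infty)^2>0$. It satisfies $\eps=A(z)y$, where
\begin{equation}\label{eq:A}
A(z)=F(\infty)F(z)^{-1}\bigl(I-H(z)\bigr).
\end{equation}
Both $A$ and $A^{-1}$ are causal. Write $A(z)=I-B-z^{-1}L(z)$, with $B=H(\infty)$ and $L$ causal. Then
\begin{equation}\label{eq:var}
y=By+L(z)\tfrac1z y+\eps .
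\end{equation}
The entry $B_{kl}$ is a free parameter if $y_l\to y_k$, and is zero otherwise.

Since $A$ is causally invertible, $\ctfspan(y)=\ctfspan(\eps)$ and $X_\emptyset=\ctfspan(\frac1z\eps)$. Thus $\ctfspan(y)$ is the orthogonal sum of $X_\emptyset$ and the real span of $\eps_1,\dots,\eps_n$. As $X_S\supseteq X_\emptyset$, the projection $\hat y_j$ of $y_j$ on $X_S$ exists, and its error lies in that real span. We define $w,v\in\R^n$ by
\[
r=y_j-\hat y_j=w^T\eps,\qquad v_k=\langle y_k,r\rangle .
\]

\begin{prop}[Regression equations]\label{prop:regression}
For every $\theta\in\Theta$,
\begin{equation}\label{eq:filters}
\alpha_{ji|S}\neq0\iff v_i\neq0,\qquad Q_{ji|S}=\sum_k w_kL_{ki}.
\end{equation}
Moreover, for $y_k\notin S$,
\begin{equation}\label{eq:out}
w_k=\delta_{kj}+\sum_{l}B_{lk}w_l,\qquad v_k=\lambda_kw_k+\sum_lB_{kl}v_l,
\end{equation}
and for $y_k\in S$,
\begin{equation}\label{eq:in}
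w_k=-\frac1{\lambda_k}\sum_lB_{kl}v_l,\qquad v_k=0 .
\end{equation}
\end{prop}

\begin{IEEEproof}
We have $\alpha_{ji|S}=0$ exactly when the projection of $y_j$ on $X_{S\cup\{y_i\}}=X_S+\R y_i$ lies in $X_S$. This happens exactly when $r\perp y_i$, that is, when $v_i=0$. Next, \eqref{eq:var} gives
\[
\hat y_j=y_j-w^T(I-B)y+w^TL(z)\tfrac1z y .
\]
We compare this with \eqref{eq:unique}. The coefficient of $\frac1z y_i$ gives the formula for $Q_{ji|S}$. The coefficient of $y_k$ vanishes for $y_k\notin S$, which is the first equation in \eqref{eq:out}. Finally, the inner product of the $k$-th row of \eqref{eq:var} with $r$ is $v_k=\sum_lB_{kl}v_l+\lambda_kw_k$, and $v_k=0$ for $y_k\in S$ because $r\perp X_S$. These are the other three equations.
\end{IEEEproof}

\subsection{The graph of the regression equations}

With $x=(w,v)\in\R^{2n}$, equations \eqref{eq:out} and \eqref{eq:in} read
\[
x=\delta+Mx,
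\]
where $\delta$ is the unit vector in the position of $w_j$. Let $\Gamma$ be the directed graph on the $2n$ unknowns with an arc from $p$ to $q$ whenever $p$ occurs in the equation for $q$. Its arcs, and the corresponding entries $M_{qp}$, are as follows.
\[
\begin{array}{c|l|c}
\text{arc}&\text{present when}&\text{entry of }M\\ \hline
w_l\leadsto w_k& y_l\leftarrow y_k,\ \ y_k\notin S& B_{lk}\\
w_k\leadsto v_k& y_k\notin S&\lambda_k\\
v_l\leadsto v_k& y_l\to y_k,\ \ y_k\notin S& B_{kl}\\
v_l\leadsto w_k& y_l\to y_k,\ \ y_k\in S& -B_{kl}/\lambda_k
\end{array}
\]
An unknown is \emph{reachable} if a sequence of arcs, possibly empty, leads to it from $w_j$.

\begin{prop}[Absence of cancellations]\label{prop:support}
As a rational function of $\theta$, $\det(I-M)$ is not identically zero. An entry of $(I-M)^{-1}\delta$ is a non-zero rational function of $\theta$ if and only if the corresponding unknown is reachable.
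\end{prop}

\begin{IEEEproof}
The substitution $\lambda_k=F_k(\infty)^2$ sends distinct monomials to distinct monomials. We may therefore treat the $\lambda_k$ and the free $B_{kl}$ as independent variables, and evaluate at points where some $\lambda_k$ are negative. Take
\[
B_{kl}=t\ \text{ if }y_l\to y_k,\qquad
\lambda_k=\begin{cases}t&\text{if }y_k\notin S,\\-1&\text{if }y_k\in S.\end{cases}
\]
Every entry in the table becomes $t$. Thus $M=tN$, where $N_{qp}=1$ if $p\leadsto q$ and $N_{qp}=0$ otherwise. For small $t>0$ the matrix $I-M$ is invertible, and
\[
(I-M)^{-1}\delta=\sum_{m\geq0}t^mN^m\delta
\]
is positive at every reachable unknown.

Conversely, for all values of the variables, the vectors supported on the reachable unknowns form a subspace that contains $\delta$ and is invariant under $M$. It is then invariant under $(I-M)^{-1}$ whenever this inverse exists.
\end{IEEEproof}

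The four kinds of arcs are the moves of the Bayes-ball algorithm \cite{Sha98}: $w_k$ means that a walk may continue to a parent of $y_k$, and $v_k$ that it may continue to a child. This gives the following standard fact.

\begin{prop}[Reachability and $d$-connection]\label{prop:ball}
The unknown $v_i$ is reachable if and only if $y_j$ and $y_i$ are $d$-connected in $G_0$ given $S$. The unknown $w_k$ is reachable if and only if $y_j$ is $d$-connected, given $S$, with a new node attached to $G_0$ by a single edge into $y_k$.
\end{prop}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{example}
Take $y_1\to y_3\leftarrow y_2$, with $j=1$ and $S=\{y_3\}$. Solving \eqref{eq:out} and \eqref{eq:in} gives
\[
v_2=\frac{-B_{31}B_{32}\lambda_1\lambda_2}{\lambda_3+B_{31}^2\lambda_1+B_{32}^2\lambda_2}.
\]
At the point chosen above this is $t^4/(1-2t^3)$. The leading term comes from $w_1\leadsto v_1\leadsto w_3\leadsto w_2\leadsto v_2$.
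\end{example}

\subsection{The measure of the unfaithful parameters}

\begin{thm}[Zero-measure set]\label{thm:main}
Consider the class \eqref{eq:param} with a recursive graphical representation $G$. Outside a subset of $\Theta$ of Lebesgue measure zero, the following hold for all $y_i$, $y_j$ and $S$.
\begin{itemize}
\item[(a)] $\alpha_{ji|S}\neq0$ if and only if $y_j$ is feedthrough $d$-connected with $y_i$ given $S$.
\item[(b)] $Q_{ji|S}\neq0$ if $y_j$ is delay $d$-connected with $y_i$ given $S$.
\item[(c)] More precisely, $Q_{ji|S}\neq0$ if and only if $y_j$ is lag $d$-connected with $y_i$ given $S$.
\end{itemize}
In particular, the LDIMs that are Granger-unfaithful to $G$ form a zero-measure set.
\end{thm}

\begin{IEEEproof}
There are finitely many triples $(y_i,y_j,S)$, so we may fix one. A non-zero rational function is defined and non-zero almost everywhere. By Proposition~\ref{prop:support}, $(w,v)=(I-M)^{-1}\delta$ for almost every $\theta\in\Theta$, and we identify $w$ and $v$ with these rational functions. They involve only the coefficients $b_0$ and $d_0$.

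(a) By Propositions~\ref{prop:support} and~\ref{prop:ball}, feedthrough $d$-connection is equivalent to $v_i\not\equiv0$. Now apply \eqref{eq:filters}.

(b) By the same propositions, there is an edge $y_i\twoheadrightarrow y_k$ with $w_k\not\equiv0$. Expanding \eqref{eq:A} to first order in $z^{-1}$ gives
\begin{equation}\label{eq:lag}
L_{ki}(\infty)=b_1-a_1b_0+(\delta_{ki}-b_0)\Bigl(\frac{d_1}{d_0}-c_1\Bigr),
\end{equation}
where the coefficients are those of $H_{ki}$ and $F_k$, and absent ones are zero. This $b_1$ is free, and it occurs neither in $w$ nor in $L_{li}$ for $l\neq k$. Hence the rational function $Q_{ji|S}(\infty)=\sum_lw_lL_{li}(\infty)$ has derivative $w_k\not\equiv0$ with respect to $b_1$. It is therefore non-zero almost everywhere.

(c) Lag $d$-connection means that $w_k\not\equiv0$ for some $(y_i,y_k)\in E_L$. For any lagged pair, \eqref{eq:lag} has a non-zero derivative with respect to one of the free coefficients among $b_1,a_1,d_1,c_1$. That coefficient occurs neither in $w$ nor in $L_{li}$ for $l\neq k$, so the argument of (b) applies. Suppose instead that there is no lag $d$-connection. If $(y_i,y_k)\in E_L$, then $w_k\equiv0$. If $(y_i,y_k)\notin E_L$, then $A_{ki}$ is constant in $z$, so $L_{ki}=0$. Thus every term of $Q_{ji|S}$ in \eqref{eq:filters} vanishes.
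\end{IEEEproof}

Parts (a) and (c) also settle the two-sided form of the definition. If lag and delay $d$-connection coincide for the class, then both equivalences \eqref{eq:F} and \eqref{eq:D} hold for almost every $\theta$. This is the case, for example, when the noises are white and the single-headed edges are constant gains, since then $E_L=E_2$. If the two notions do not coincide, \eqref{eq:D} fails for almost every $\theta$.

\section{Conclusion}

Once the entire past is given, a Wiener filter of a LDIM is governed by $2n$ static equations whose graph encodes $d$-connection. Evaluating their solution at a single formal point shows that no reachable entry cancels identically, and the zero-measure theorem of \cite{DM20} follows. The argument also gives the exact graphical criterion for the delayed components. The exceptional parameters lie in the zero set of one non-zero polynomial, which involves only the coefficients of index $0$ and $1$ in \eqref{eq:param}, whatever the orders of the transfer functions.

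\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:ball}}

\begin{IEEEproof}
Call a walk \emph{open} if its colliders lie in $S$ and its interior non-colliders lie outside $S$.

\emph{Reachable unknowns and open walks.} Give an open walk from $y_j$ to $y_k$ the mark $w_k$ if appending an edge $y_k\leftarrow\cdot$ would keep it open, and the mark $v_k$ if appending an edge $y_k\to\cdot$ would keep it open. The marks obey three rules.
\begin{itemize}
\item The walk of length zero has the marks $w_j$ and $v_j$.
\item A step $y_l\leftarrow y_k$ requires the mark $w_l$. It produces both $w_k$ and $v_k$ if $y_k\notin S$, and no mark if $y_k\in S$.
\item A step $y_l\to y_k$ requires the mark $v_l$. It produces $v_k$ if $y_k\notin S$, and $w_k$ if $y_k\in S$.
\end{itemize}
These rules match the arcs of $\Gamma$, so by induction the marks that occur are the reachable unknowns. Since $y_i\notin S$, the mark $v_i$ occurs exactly when an open walk joins $y_j$ to $y_i$. The mark $w_k$ occurs exactly when an open walk joins $y_j$ to the new parent of $y_k$, because such a walk can be stopped at its first visit to the new node.

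\emph{Open walks and $d$-connection.} A $d$-connecting path becomes an open walk if, at each collider outside $S$, we insert a trip along a shortest directed path to $S$ and back.

Conversely, suppose that an open walk joins two distinct nodes. Among the walks between them whose colliders are ancestors of $S$ and whose interior non-colliders lie outside $S$, take a shortest one. It visits each endpoint once, since otherwise it could be truncated. Suppose that it visits an interior node $q$ twice, and delete the part between the two visits. If the merged visit is a non-collider, then so was one of the two visits, and $q\notin S$. If it is a collider, the original walk entered the first visit along an arrow and left the second against an arrow. Following that walk from the first visit, we move along arrows until we meet a collider, so $q$ is an ancestor of $S$. In both cases the shorter walk has the required properties, which is a contradiction. Hence the shortest walk is a $d$-connecting path.
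\end{IEEEproof}

The second half of this proof does not use acyclicity, so it also justifies the remark after Definition~\ref{dfn:conn}. Suppose that $y_i$ and $y_j$ are not $d$-connected in $G_0$, and add the edge $y_i\to y_k$ to $G_0$ itself. An open walk from $y_j$, stopped at its first visit to $y_i$, must end with the added edge. Thus the two nodes become $d$-connected exactly when $w_k$ is reachable.

\end{document}
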